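# Rank Diffusion: Point Identification of Continuous Treatment Effects with a Three-Valued Instrument

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that one additional instrument value can replace rank similarity (RS) when the treatment is continuous. We let ranks become noisier as the dose grows, through a local version of the one-way preservation of stochastic dominance in Han and Xu (2025). The condition is equivalent to a Kolmogorov forward equation whose two coefficients are unknown functions of dose and outcome, and RS is the case of zero diffusion. In a smooth triangular model with a monotone likelihood ratio and a common lowest dose, three instrument values point identify both coefficients and the effects of dose increases. A mild condition on the identified coefficients adds dose reductions, and hence quantile treatment effects for the whole population. Two values do not suffice. With five values, the local form of the condition can be verified from the data. Finally, the coefficients and the effects of dose increases are estimable at rate $n^{-1/2+\varepsilon}$.

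## 1 Introduction

This paper determines how much instrument variation is needed to replace rank similarity (RS) when the treatment is continuous. Under RS, two instrument values can identify the potential outcome distributions of a triangular model. We show that three values do so when ranks are reshuffled by shocks that accumulate with the dose, and whose size is an unknown function of dose and outcome.

RS requires the rank of the potential outcome to have the same distribution at every treatment level, given the unobservable that drives selection (Chernozhukov and Hansen, 2005). Its strongest form, rank invariance, underlies the results of Torgovitsky (2015) and D'Haultfœuille and Février (2015) on discrete instruments. RS is hard to defend when the treatment is a duration. Each further year of schooling brings new shocks, so the information on which a person chose her schooling explains less and less of her outcome.

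Han and Xu (2025) formalize this idea for a binary treatment. They require stochastic dominance between groups to be preserved in one direction only, and derive bounds that tighten as the instrument takes more values. They suggest that point identification may return as the number of values tends to infinity.

We apply their condition to each small increment of a continuous dose and impose it locally in the outcome. The resulting restriction says exactly that all types obey a common forward equation, with a drift and a nonnegative diffusion coefficient (Lemma 2.1). Our main result, Theorem 3.1, is that a three-valued instrument point identifies this equation and the counterfactual distributions. Identification is global and requires no completeness, analyticity or genericity condition. When the outcome follows the corresponding diffusion, the distribution of individual treatment effects is identified as well.

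Three further results complete the analysis. Theorem 3.2 shows that identification fails with two instrument values, without a common lowest dose, and under any fixed finite order of smoothness. Theorem 3.3 returns to the original, global condition of Han and Xu: with five instrument values and a stronger rank condition, a diffusion that fits the data is the only structure that does. Theorem 4.1 gives a stability inequality and, from it, rates of convergence.

Existing alternatives to RS for continuous treatments restrict other parts of the model. Imbens and Newey (2009) allow arbitrary outcome heterogeneity but need an instrument with large support. Florens et al. (2008), Masten and Torgovitsky (2016) and Newey and Stouli (2021) need less variation, but let the dose or the control variable enter through finitely many known functions. Chernozhukov et al. (2026) use a binary instrument and restrict the dependence between outcomes and selection. Gunsilius (2023) extends the binary-instrument argument to multivariate models. We leave the dose response and the shape of the baseline dependence nonparametric, and allow a whole path of outcome shocks.

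Our proof iterates toward the point where the first stages meet, an idea we take from Torgovitsky (2015) and D'Haultfœuille and Février (2015). Their iteration composes monotone maps, which no longer exist once ranks diffuse. We instead solve an inverse problem for a degenerate parabolic equation. Related problems are studied by Dupire (1994), Cristofol and Roques (2017) and Guan et al. (2024, 2025), who observe a population over an interval of times or use time-invariant coefficients. Here both coefficients vary freely with the dose, each type is seen at only three doses, and the baseline distribution is unknown. Lemma 2.1 adapts the classical characterization of generators by maximum principles (Courrège, 1965). For dose reductions we use the log-convexity method of Bardos and Tartar (1973).

Section 2 presents the model and characterizes the key condition. Section 3 contains the identification results, and Section 4 treats stability and estimation. Proofs are in Appendix A.

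## 2 The Model and the Key Condition

### 2.1 Framework

Let $Y_t\in[0,1]$ be the potential outcome at dose $t\in[0,\bar T]$, possibly after a known increasing transformation. The instrument $Z$ takes the values $1,\dots,L$, each with positive probability. We observe $(Y,D,Z)$, where
$$D=h_Z(\eta),\qquad Y=Y_D,\qquad \eta\sim U[0,1].$$
We call $\eta$ the *type*. Covariates are conditioned on and suppressed. Write
$$F(t,y,v)=\Pr(Y_t\le y\mid\eta=v),\qquad f=\partial_yF,$$
computed from one regular conditional law of the measurable process $(Y_t)$.

A *structure* is a pair $(F,h)$, where $h=(h_1,\dots,h_L)$. It determines the quantile treatment effects $Q_{Y_{t'}}(\tau)-Q_{Y_t}(\tau)$ and the average effects $E(Y_{t'}-Y_t)$, both in the population and conditional on $(D,Z)$.

**Assumption Z.** $Z$ is independent of $(\eta,(Y_t))$.

**Assumption H.** Each $h_z:[0,1]\to[0,\bar T]$ is $C^\infty$, with $h_z'>0$ and $h_z(0)=0$. For some $c>0$, $h_{z+1}(v)-h_z(v)\ge cv$ for all $z<L$ and all $v$.

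Thus higher instrument values raise the dose, and the dose distributions share their lower endpoint. An example is $D=c_Z\eta$ with $0<c_1<\dots<c_L$. The instrument may move the dose very little. Under these assumptions $h_z$ is the quantile function of $D$ given $Z=z$, and
$$F(h_z(v),y,v)=\Pr(Y\le y\mid D=h_z(v),Z=z).\tag{2.1}$$
The data therefore reveal $F$ on $L$ curves in the $(t,v)$-plane and nowhere else. We write $v_z=h_z^{-1}$ and $T=h_2(1)$.

**Assumption C.** On the closed box $[0,\bar T]\times[0,1]^2$, $F$ is $C^\infty$ and $f>0$. Also $F(t,0,v)=0$ and $F(t,1,v)=1$.

**Assumption R.** $\ell\equiv\partial_y\partial_v\log f$ does not vanish on the closed box.

Assumption R is a strict monotone likelihood ratio between outcome and type, and serves as our rank condition. Assumption C makes likelihood ratios between types bounded, so it excludes the Gaussian copula.

### 2.2 Characterization of the Key Condition

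RS holds if the distribution of the rank $F_{Y_t}(Y_t)$ given $\eta$ does not depend on $t$. To weaken it, let $G$ be a finite signed measure on $[0,1]$ and put
$$F_G(t,y)=\int F(t,y,v)\,dG(v).$$
When $G$ is a difference of probability measures, $F_G$ is the gap between the outcome distributions of two groups.

**Condition S₊.** For all $G$ and $t<t'$, $\max_yF_G(t',y)\le\max_yF_G(t,y)$.

This is the one-way condition of Han and Xu (2025) for each pair of doses, with the higher dose giving the noisier outcome. It says that more treatment cannot widen the largest gap between two groups. Our key condition says the same of every local peak of the gap.

**Condition LS.** For all $G$ and $t$, if $F_G(t,\cdot)$ has a local maximum at $y\in(0,1)$, then $\partial_tF_G(t,y)\le0$.

**Lemma 2.1.** *Suppose Assumptions C and R hold. Then Condition LS holds if and only if there are smooth functions $a(t,y)\ge0$ and $b(t,y)$ such that*
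$$\partial_tF=\mathcal LF\equiv a\,\partial_y^2F+b\,\partial_yF.\tag{2.2}$$
*In that case Condition S₊ holds, $a$ and $b$ vanish at $y\in\{0,1\}$, and for every $v$,*
$$a=\frac{\partial_v(\partial_tF/f)}{\ell},\qquad b=\frac{\partial_tF}{f}-a\,\partial_y\log f.\tag{2.3}$$
*Moreover, RS holds if and only if (2.2) holds with $a\equiv0$.*

*Proof.* See Appendix A.1. ∎

So $a$ measures the departure from RS. Formula (2.3) would identify $(a,b)$ directly if a continuous instrument revealed $F$ on an open set. A discrete instrument never reveals the derivative $\partial_tF$ at a fixed type away from the lowest dose.

### 2.3 Illustrative Examples

**Example 1 (Schooling or training).** A person chooses her dose in advance, using information $\eta$ that is correlated with her initial skill $Y_0$. Skill then evolves in $[0,1]$ according to
$$dY_t=\mu(t,Y_t)\,dt+\sigma(t,Y_t)\,dW_t.$$
The Brownian motion $W$ is independent of $(Y_0,\eta)$. The functions $\mu$ and $\sigma^2$ are smooth, and $\sigma\ge0$ vanishes at $y\in\{0,1\}$. Under Assumption C, Itô's formula and integration by parts give (2.2) with $a=\sigma^2/2$ and $b=\partial_ya-\mu$. Rank invariance is the case $\sigma=0$. Returns may depend on current skill in any way, but the type does not predict them once current skill is known.

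**Example 2 (A closed form).** Let $F=y+\theta(t,v)\,y(1-y)$, with $|\theta|<1$ and $\partial_v\theta\neq0$. Then $\ell=-2\partial_v\theta/f^2$, so Assumption R holds. If $\partial_t\theta=p(t)-\kappa(t)\theta$ with $\kappa>|p|$, substitution verifies (2.2) with
$$a=\tfrac12y(1-y)\{\kappa+p(1-2y)\},\qquad b=p\,y(1-y).$$
RS fails because $a>0$ for $y\in(0,1)$.

## 3 Identification and the Number of Instrument Values

### 3.1 Point Identification with Three Values

Equation (2.2) is solved forward to evaluate a higher dose, and backward to evaluate a lower one. For the backward direction we use one more condition.

**Assumption B.** For some constant $C$, $\partial_ta-b\,\partial_ya\le Ca$ on $[0,T]\times[0,1]$.

This prevents the noise from switching on abruptly. It holds under RS. Since $b$ vanishes at the endpoints, it also holds whenever $a=[y(1-y)]^ja_0$ for an integer $j\ge1$ and a smooth positive function $a_0$.

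**Theorem 3.1.** *Let $L=3$. Suppose $(F,h)$ and $(\tilde F,\tilde h)$ satisfy Assumptions Z, H, C, R and Condition LS, and generate the same distribution of $(Y,D,Z)$. Then:*

*(i) $(\tilde a,\tilde b)=(a,b)$ on $[0,T]\times[0,1]$, and $\tilde F(t,y,v)=F(t,y,v)$ whenever $h_1(v)\le t\le T$.*

*(ii) If $F$ satisfies Assumption B, then $\tilde F=F$ on $[0,T]\times[0,1]^2$.*

*Proof.* See Appendix A.3. ∎

Part (i) identifies the effects of raising anyone's dose to any level up to $T$. It also shows that Assumption B concerns identified objects. Part (ii) identifies the distribution of $Y_t$ for every $t\le T$, including for types that never receive a dose near $t$.

To see the idea, fix a dose $t$. The types $v_2(t)$ and $v_3(t)$ are observed at $t$, and also at lower doses under $Z=1$. Each yields one equation linking $(a,b)$ at dose $t$ to their values at lower doses. Assumption R makes the two equations independent.

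This recursion is singular at $t=0$, where the two types merge. There we show that the leading Taylor term of any discrepancy between two structures has at most three monomials. By Descartes' rule of signs, it cannot vanish on three rays unless it is zero. The discrepancy therefore vanishes to infinite order at the lowest dose, and this makes the recursion a contraction.

**Corollary 3.1.** *In the model of Example 1, under the conditions of Theorem 3.1(ii), the joint law of $\eta$ and the path $(Y_t)_{t\le T}$ is identified. In particular, so is the distribution of the individual effect $Y_{t'}-Y_t$ for $t,t'\le T$.*

Indeed, the theorem identifies $\sigma^2=2a$, $\mu=\partial_ya-b$ and the law of $(Y_0,\eta)$. The drift is Lipschitz and $\sigma$ is Hölder of order $1/2$, so the equation has a unique law (Yamada and Watanabe, 1971).

### 3.2 Necessity of the Conditions

The third instrument value, the common lowest dose and the smoothness requirement are each needed.

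**Theorem 3.2.** *In each case below, there are two structures that generate the same distribution of $(Y,D,Z)$ but give different values of $E(Y_t)$ for some $t\in(0,T]$. Apart from the stated change, both satisfy all the conditions of Theorem 3.1, including Assumption B.*

*(i) $L=2$, with any first stage satisfying Assumption H.*

*(ii) $L=3$ and $h_z(v)=c_z+v$, for any $0=c_1<c_2<c_3$.*

*(iii) $L=3$, with $C^\infty$ in Assumption C replaced by $C^m$ for any given $m\ge2$, and a linear first stage that depends on $m$.*

*Proof.* See Appendix A.5. ∎

### 3.3 Verifying the Local Condition

Condition S₊ allows ranks to jump, whereas Condition LS does not. A researcher may wish to maintain only the former. We show that, with enough instrument values, the data can establish the latter.

**Assumption TP$_r$.** For every $t$ and all $y_1,\dots,y_r,x_1,\dots,x_r\in[0,1]$, not necessarily distinct, the following $r\times r$ matrix is nonsingular. Its $(i,j)$ entry is the divided difference of $f(t,\cdot,\cdot)$ over $y_1,\dots,y_i$ in the outcome and over $x_1,\dots,x_j$ in the type.

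This is a form of extended total positivity (Karlin, 1968). Under Assumption C, TP$_2$ is equivalent to Assumption R. Densities proportional to $e^{yv}$ satisfy TP$_r$ for every $r$.

**Theorem 3.3.** *Let $(F,h)$ satisfy Assumptions Z, H, C, R and Condition LS. Let $(\tilde F,\tilde h)$ satisfy Assumptions Z, H, C and Condition S₊, and generate the same distribution of $(Y,D,Z)$. Suppose that either*

*(i) $L=5$ and $\tilde F$ satisfies Assumption TP$_4$; or*

*(ii) $L=3$, $F$ satisfies RS, and $\tilde F$ satisfies Assumption R.*

*Then $\partial_t\tilde F=\mathcal L\tilde F$ for $t\le T$, and $\tilde F=F$ whenever $h_1(v)\le t\le T$. If $F$ satisfies Assumption B, then $\tilde F=F$ for all $t\le T$.*

*Proof.* See Appendix A.4. ∎

Here $\tilde F$ should be read as the truth and $F$ as a fitted model. If a diffusion fits five instrument values, it is correct. Likewise, if an RS model fits three values, it is correct. Under Condition S₊, RS can therefore be confirmed as well as refuted.

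## 4 Stability and Estimation

The proof of Theorem 3.1 uses derivatives of every order at the lowest dose, which might suggest that identification is fragile. This section shows that it is stable.

Let $L=3$ and fix positive numbers $B_0,B_1,\dots$. Let $\mathcal M$ be the set of structures satisfying Assumptions Z, H, C, R and Condition LS such that:

- all derivatives of $F$ and $h_z$ of order $j\ge1$ are bounded by $B_j$;
- $f$, $|\ell|$, $h_z'$ and $(h_{z+1}(v)-h_z(v))/v$ are at least $1/B_0$.

The $B_j$ may grow arbitrarily fast, so no analyticity is imposed. Any two structures in Theorem 3.1 belong to a common $\mathcal M$. Put $J_z(y,t)=\Pr(Y\le y,D\le t\mid Z=z)$, and measure the distance between the data from two structures by
$$\delta=\max_z\sup_{y,t}|\tilde J_z(y,t)-J_z(y,t)|.$$

**Theorem 4.1.** *For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$ such that any two structures in $\mathcal M$ satisfy*
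$$\sup_{t\le T,\,y}\big(|\tilde a-a|+|\tilde b-b|\big)+\sup_{h_1(v)\le t\le T,\,y}|\tilde F-F|\le C_\varepsilon\,\delta^{1-\varepsilon}.\tag{4.1}$$
*If $F$ satisfies Assumption B, there are $C,c>0$, depending only on $\mathcal M$ and the constant in that assumption, such that*
$$\sup_{y,v}|\tilde F(t,y,v)-F(t,y,v)|\le C\delta^{ct},\qquad 0<t\le T.\tag{4.2}$$

*Proof.* See Appendix A.3. ∎

Now take an i.i.d. sample of size $n$ from a structure in $\mathcal M$. Estimate it by any member of $\mathcal M$ whose functions $J_z$ come within $n^{-1/2}$ of minimizing the uniform distance to their empirical counterparts. Empirical distribution functions converge uniformly at rate $n^{-1/2}$ (Kiefer, 1961), so the triangle inequality gives $\delta=O_p(n^{-1/2})$.

**Corollary 4.1.** *The estimation errors in (4.1) are $O_p(n^{-1/2+\varepsilon})$ for every $\varepsilon>0$. Under Assumption B, the distribution and quantile functions of $Y_t$ are estimated at a polynomial rate for each $t\in(0,T]$.*

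These rates describe the information in the data. We do not address computation or confidence intervals.

## Appendix A: Proofs

Throughout, $\|\cdot\|$ is the supremum norm. The constants $C$ and $c$ may change from line to line. They depend only on the derivative bounds and on the constants in the stated hypotheses.

### A.1 Proof of Lemma 2.1

We first record the weak maximum principle. Let $a\ge0$, and let $\varphi$ be smooth on $[t_0,t_1]\times[0,1]$ and constant in $t$ at $y=0$ and $y=1$. Then
$$\max_y\varphi(t_1,y)\le\max_y\varphi(t_0,y)+\int_{t_0}^{t_1}\|(\partial_t-\mathcal L)\varphi(s,\cdot)\|\,ds.\tag{A.1}$$
To see this, subtract from $\varphi(t,y)$ both $\varepsilon(t-t_0)$ and the right side of (A.1) with $t$ in place of $t_1$. Applying $\partial_t-\mathcal L$ to the result gives at most $-\varepsilon$. A positive maximum would occur at an interior $y$ and some $t>t_0$, where that expression is nonnegative. So there is none, and we let $\varepsilon\to0$.

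Suppose Condition LS holds, and fix $t$ and $y\in(0,1)$. By Assumption R, $f$ and $\partial_yf$ are linearly independent functions of $v$. Choose $G_0$ with $\int f\,dG_0=0$ and $\int\partial_yf\,dG_0=-1$.

Let $G$ annihilate both $f$ and $\partial_yf$. For every $\varepsilon>0$, the function $F_{\pm G+\varepsilon G_0}(t,\cdot)$ has a local maximum at $y$. Applying Condition LS and letting $\varepsilon\to0$ gives $\int\partial_tF\,dG=0$. Hence $\partial_tF=a\,\partial_yf+bf$ for some numbers $a,b$. Condition LS for $G_0$ gives $a\ge0$.

Dividing by $f$ and differentiating in $v$ gives (2.3). That formula extends $a$ and $b$ smoothly to $y\in\{0,1\}$, where they vanish because $\partial_tF=0$.

Conversely, (2.2) gives $\partial_tF_G=a\,\partial_y^2F_G\le0$ at an interior local maximum, which is Condition LS. Applying (A.1) to $F_G$ gives Condition S₊.

Finally, let $\bar F=\int F\,dv$, with density $\bar f$ and quantile function $q(t,\cdot)$. RS says that $F(t,q(t,u),v)$ does not depend on $t$. Since $\partial_tq=-\partial_t\bar F/\bar f$, this means $\partial_tF/f=\partial_t\bar F/\bar f$. That holds exactly when $\partial_tF/f$ does not depend on $v$, which is (2.2) with $a\equiv0$. ∎

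### A.2 Two Propagation Lemmas

Let $(F,h)$ satisfy Assumptions H, C, R and (2.2), and let $\tilde F$ satisfy Assumption C. Define
$$w=\tilde F-F,\qquad e=(\partial_t-\mathcal L)\tilde F=(\partial_t-\mathcal L)w,\qquad\rho_z(y,v)=w(h_z(v),y,v).$$
Both $w$ and $e$ vanish at $y\in\{0,1\}$. For fixed $(t,y)$, write $e[x_1,\dots,x_j]$ for the divided difference of $e$ in $v$, with repeated nodes allowed.

**Lemma A.1.** *Let $L=r+1\ge3$. Suppose that for all $t\le T$, all $y$ and all $x_1,\dots,x_r\in[0,1]$,*
$$\max_v|\partial_v^re(t,y,v)|\le C\sum_{j=1}^r|e[x_1,\dots,x_j]|.\tag{A.2}$$
*Put $N(t)=\max_{2\le z\le L}\|e(t,\cdot,v_z(t))\|$ and $\omega=\max_z\|\rho_z\|_{C^2}$. Then there is $k$, depending only on the constants, such that for every $t_*\in(0,T]$,*
$$\max_{[0,T]}N\le Ct_*^{-k}\Big(\omega+\max_{[0,t_*]}N\Big).\tag{A.3}$$
*Moreover, if $N(t)=0$ for some $t\in(0,T]$, then $e(t,\cdot,\cdot)=0$.*

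*Proof.* Assumption H gives, for $0<s\le T$ and $2\le z<L$,
$$v_2(s)\le Cs,\qquad v_z(s)-v_{z+1}(s)\ge cs.$$
It also gives constants $0<\lambda_0<\lambda<1$ with $\lambda_0h_z\le h_1\le\lambda h_z$ for $z\ge2$.

*Step 1: Interpolation across types.* Fix $(s,y)$ and take the nodes $x_j=v_{j+1}(s)$. Their spacing gives $|e[x_1,\dots,x_j]|\le CN(s)s^{1-j}$. By (A.2), $|\partial_v^re|\le CN(s)s^{1-r}$ for all $v$. If $N(s)=0$, then $e$ is a polynomial in $v$ of degree below $r$ with $r$ zeros, which proves the last claim.

Let $I_s=\{v:h_1(v)\le s\}$. This interval contains the nodes and has length at most $Cs$. Let $\pi$ be the polynomial of degree below $r$ that interpolates $e$ at the nodes. Newton's formula gives $|\pi|+s|\pi'|\le CN(s)$ on $I_s$.

By Rolle's theorem, each derivative of $e-\pi$ of order below $r$ has a zero in $I_s$. Integrating the bound on $\partial_v^re$ therefore gives $|e-\pi|+s|\partial_v(e-\pi)|\le CsN(s)$ there. Hence
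$$|e(s,y,v)|+s\,|\partial_ve(s,y,v)|\le CN(s)\qquad\text{whenever }h_1(v)\le s\le T.\tag{A.4}$$

*Step 2: A delay inequality.* Let $u=\partial_vw$. Because $\mathcal L$ does not depend on $v$, we have $(\partial_t-\mathcal L)u=\partial_ve$. On the curve $t=h_z(v)$,
$$\partial_v\rho_z=h_z'\,\partial_tw+u=h_z'\,(e+\mathcal L\rho_z)+u.$$
So $|u+h_z'e|\le C\omega$ on each of the $L$ curves.

Fix $z\ge2$ and $t\in(0,T]$. Put $v=v_z(t)$ and $t_z=h_1(v)\in[\lambda_0t,\lambda t]$. Apply (A.1) to $\pm u(\cdot,\cdot,v)$ on $[t_z,t]$. Using the last bound at both ends, and (A.4) for the initial value and the source, we obtain
$$N(t)\le C_1\Big\{\omega+\max_{z\ge2}N(t_z)+\int_{\lambda_0t}^t\frac{N(s)}{s}\,ds\Big\}.\tag{A.5}$$

*Step 3: Contraction.* Choose $k$ with $C_1(\lambda^k+1/k)\le1/2$. Let $N_*=\max_{[0,t_*]}N$ and $M=\max_{[t_*,T]}N(t)/t^k$. Then $N(s)\le N_*+Ms^k$ on $[0,T]$. Substituting in (A.5) gives
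$$N(t)\le C(\omega+N_*)+\tfrac12Mt^k.$$
Thus $M\le2Ct_*^{-k}(\omega+N_*)$, and (A.3) follows. ∎

**Lemma A.2.** *Suppose Assumption B holds and $\xi\in(0,1]$. Suppose that $|\partial_ye|+|\partial_y^2e|\le C\xi$ for $t\le T$, and $|\partial_yw|\le C\xi$ at $t=T$. Then $|w(t,y,v)|\le C\xi^{ct}$ for $0<t\le T$.*

*Proof.* Fix $v$ and let $g=\partial_yw$. Primes denote derivatives in $y$, and dots derivatives in $t$. Then
$$\dot g=A+(bg)'+e',\qquad A\equiv(ag')'.$$
Put $H=\xi^2+\int g^2dy$ and $Q=\int a(g')^2dy$. No boundary terms arise below, because $a$ and $b$ vanish at the endpoints. Integration by parts gives
$$\dot H=-2Q+\int b'g^2+2\int ge',$$
so $|\dot H+2Q|\le CH$. It also gives
$$\dot Q=-2\int A^2+\int(\dot a-ba'+3ab')(g')^2+2\int ag'(b''g+e'').$$
By Assumption B and the Cauchy–Schwarz inequality, $\dot Q\le-2\int A^2+C(Q+H)$. Also $Q=-\int gA$, so $Q^2\le H\int A^2$. The function $\Lambda=1+Q/H$ therefore satisfies
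$$\dot\Lambda\le-\frac{2\int A^2}{H}+\frac{2Q^2}{H^2}+C\Lambda\le C\Lambda.$$
Hence $\Lambda(s')\le C\Lambda(s)$ for $s\le s'$, and so $\int_t^T\Lambda\le(C_2/t)\int_0^t\Lambda$.

Since $\frac{d}{dt}\log H=-2\Lambda+O(1)$, it follows that
$$\log H(t)-\log H(T)\le\frac{C_2}{t}\{\log H(0)-\log H(t)+C\}+C.$$
As $H(0)\le C$, this gives $H(t)\le CH(T)^{t/(t+C_2)}$. Finally, $H(T)\le C\xi^2$ and $|w|\le H^{1/2}$. ∎

### A.3 Proofs of Theorems 3.1 and 4.1

Theorem 3.1 is the case $\delta=0$ of Theorem 4.1, with the dose $t=0$ covered by continuity. We prove Theorem 4.1, allowing $\delta=0$.

Call a quantity *negligible* if, for every $\varepsilon\in(0,1)$, it is bounded by $C_\varepsilon\delta^{1-\varepsilon}$ uniformly over pairs in $\mathcal M$. The structures have uniformly bounded derivatives of each order, and by (2.3) so do their coefficients. The interpolation inequality on a box,
$$\|\varphi\|_{C^j}\le C\|\varphi\|^{1-j/K}\|\varphi\|_{C^K}^{j/K},\qquad j<K,$$
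shows that if such a function is negligible, then so are all its derivatives.

*Step 1: The residuals $\rho_z$ are negligible.* Taking $y=1$ in $J_z$ gives $\|\tilde h_z-h_z\|\le C\delta$. By (2.1),
$$J_z(y,h_z(v))=\int_0^vF(h_z(x),y,x)\,dx,$$
and this differs from its counterpart for $(\tilde F,\tilde h)$ by at most $C\delta$. Differentiating in $v$ shows that $\tilde F(\tilde h_z(v),y,v)-F(h_z(v),y,v)$ is negligible. Hence so are $\rho_z$ and $\omega$.

*Step 2: Condition (A.2) holds with $r=2$.* Put $\alpha=\tilde a-a$ and $\beta=\tilde b-b$. Then
$$e/\tilde f=\beta+\alpha\,\partial_y\log\tilde f.$$
The $v$-derivative of $\partial_y\log\tilde f$ is $\tilde\ell$, which is bounded away from zero. Taking a divided difference gives
$$|\alpha|+|\beta|\le C\big(|e[x_1]|+|e[x_1,x_2]|\big),\tag{A.6}$$
and (A.2) follows. Moreover $\partial_v\{\tilde\ell^{-1}\partial_v(e/\tilde f)\}=0$, so
$$\partial_v^2e=p_1\,\partial_ve+p_0\,e\tag{A.7}$$
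for smooth functions $p_0,p_1$ with uniformly bounded derivatives.

*Step 3: The lowest dose.* Expand $w$ and $e$ in powers of $(t,v)$ at $(0,0)$, with coefficients that are functions of $y$. We show by induction on the total order $m$ that every coefficient of $w$ is negligible. For $m=0$ the coefficient is $\rho_1(y,0)$.

Suppose the claim holds for orders below $m$. The operator $\mathcal L$ differentiates only in $y$, so the coefficients of $\mathcal Lw$ of order below $m$ are negligible. Since $e=\partial_tw-\mathcal Lw$, the coefficients of $e$ of order below $m-1$ are negligible. Those of order $m-1$ agree with the coefficients of $\partial_tw$, up to negligible terms.

By (A.7), the coefficient of $t^{m-1-j}v^j$ in $e$, for $j\ge2$, is a bounded linear combination of coefficients of lower order. It is therefore negligible. Up to negligible terms, the part of $w$ of order $m$ is thus
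$$A_0t^m+A_1t^{m-1}v+A_2v^m,$$
where the middle term is omitted if $m=1$.

Let $c_z=h_z'(0)$. The coefficient of $v^m$ in $\rho_z$ is $A_0c_z^m+A_1c_z^{m-1}+A_2$ plus negligible terms. By Step 1, this expression is negligible for $z=1,2,3$.

By Descartes' rule of signs, a nonzero polynomial with at most three monomials has at most two positive roots. The linear map from the $A_i$ to the three expressions is therefore injective. Its inverse is bounded uniformly over $\mathcal M$, since the $c_z$ are bounded, bounded away from zero and uniformly separated. So the $A_i$ are negligible, which completes the induction.

*Step 4: Conclusion.* All Taylor coefficients of $e$ are now negligible, and $v_z(t)\le Ct$. For every $K$, Taylor's theorem gives $N(t)\le\omega_K+C_Kt^K$ with $\omega_K$ negligible. By (A.3),
$$\max_{[0,T]}N\le Ct_*^{-k}(\omega+\omega_K+C_Kt_*^K).$$
If $\delta=0$, take $K>k$ and let $t_*\to0$. If $\delta>0$, take $t_*=T\delta^{1/K}$ with $K$ arbitrarily large. In both cases $N$ is negligible.

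Apply (A.6) at the nodes $v_2(t)$ and $v_3(t)$. It shows that $t\alpha$ and $t\beta$ are negligible on $[0,T]\times[0,1]$. The function $\alpha$ is the average of $\partial_t(t\alpha)$ over $[0,t]$, so it is negligible. The same holds for $\beta$, and hence for $e$.

Applying (A.1) to $\pm w(\cdot,\cdot,v)$ from the dose $h_1(v)$ gives
$$|w(t,y,v)|\le\|\rho_1\|+T\sup_{s\le T}\|e(s,\cdot,\cdot)\|,\qquad h_1(v)\le t\le T.$$
This proves (4.1). Since $h_1(1)<T$, it also shows that $w(T,\cdot,\cdot)$ is negligible. Lemma A.2 with $\xi=\delta^{1/2}$ gives (4.2). When $\delta=0$, we let $\xi\to0$ instead. ∎

### A.4 Proof of Theorem 3.3

Let $r=4$ in case (i) and $r=2$ in case (ii). Then $L=r+1$, and $\tilde F$ satisfies TP$_r$. Observational equivalence gives $\tilde h=h$ and $\rho_z=0$.

*Step 1: A cone on which (A.2) holds.* Fix $t\le T$ and $y\in(0,1)$. Define functions of $v$ by $\phi_i=\partial_y^i\tilde F(t,y,\cdot)$ for $1\le i<r$. For $x\in[0,1]$, define $\psi_x$, continuous in $x$, by
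$$\tilde F(t,x,\cdot)-\tilde F(t,y,\cdot)=\sum_{i=1}^{r-1}\frac{(x-y)^i}{i!}\,\phi_i+(x-y)^r\psi_x.\tag{A.8}$$
In terms of divided differences of $\tilde f$ in the outcome,
$$\phi_i=(i-1)!\,\tilde f[y,\dots,y],\qquad\psi_x=\int_0^1s^{r-1}\tilde f[y,\dots,y,\,y+s(x-y)]\,ds,$$
with $i$ nodes in the first expression and $r$ in the second.

For a function $\chi$ of $v$, let $\Delta\chi=(\chi[x_1],\dots,\chi[x_1,\dots,x_r])$. The determinants in TP$_r$ are continuous and nonzero on a compact connected set. Hence
$$\det(\Delta\phi_1,\dots,\Delta\phi_{r-1},\Delta\psi_x)$$
has a constant sign and is bounded away from zero, uniformly in $t$, $y$, $x$ and the nodes.

Let $\mathcal K$ be the convex cone of functions
$$\chi=\sum_{i<r}\gamma_i\phi_i+\int\psi_x\,d\nu(x),$$
with $\gamma_i\in\mathbb R$ and $\nu$ a finite nonnegative measure on $[0,1]$. Linearity of the determinant in its last column gives $\nu([0,1])\le C|\Delta\chi|$. The vectors $\Delta\phi_i$ are uniformly linearly independent, so also $|\gamma_i|\le C|\Delta\chi|$.

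Two facts follow. Every $\chi\in\mathcal K$ satisfies $\|\partial_v^r\chi\|\le C|\Delta\chi|$. And $\mathcal K$ is closed in $C[0,1]$, by the same bounds at distinct nodes and weak compactness of bounded sets of measures.

*Step 2: $e(t,y,\cdot)$ lies in $\mathcal K$.* If not, the separation theorem gives a signed measure $G$ such that
$$\int\phi_i\,dG=0\ \ (i<r),\qquad\int\psi_x\,dG\le0\ \ (x\in[0,1]),\qquad\int e\,dG>0.$$
Since $r$ is even, (A.8) shows that $\tilde F_G(t,\cdot)$ has a global maximum at $y$. Condition S₊ then gives $\partial_t\tilde F_G(t,y)\le0$.

Also $\mathcal L\tilde F_G(t,y)=0$. In case (i) this is because $G$ annihilates $\phi_1$ and $\phi_2$. In case (ii) it is because $G$ annihilates $\phi_1$ and $a=0$. So $\int e\,dG\le0$, a contradiction. Thus (A.2) holds.

*Step 3: The lowest dose.* We repeat the induction in Step 3 of Appendix A.3, with "negligible" meaning zero. Suppose the coefficients of $w$ of order below $m$ vanish. Then those of $e$ of order below $m-1$ vanish, and those of order $m-1$ equal the coefficients of $\partial_tw$.

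If $m>r$, apply (A.2) with all nodes at zero:
$$\max_v|\partial_v^re(t,y,v)|\le C\sum_{i<r}|\partial_v^ie(t,y,0)|=O(t^{m-r}).$$
The expansion of $\partial_v^re$ begins with a homogeneous polynomial of degree $m-1-r$. By the last display, that polynomial vanishes on every ray $v=ct$, so it is zero.

Therefore, for every $m$, the part of $w$ of order $m$ contains only $v^m$ and the monomials $t^{m-j}v^j$ with $j<r$. These are at most $r+1$ monomials, and their sum vanishes on the $r+1$ rays $t=h_z'(0)v$. By Descartes' rule it is zero.

*Step 4: Conclusion.* We now have $N(t)=O(t^K)$ for every $K$, and $\omega=0$. Lemma A.1 gives $N=0$, and then $e=0$ for $t\le T$. By (A.1), $w=0$ for $h_1(v)\le t\le T$. Under Assumption B, Lemma A.2 with $\xi\to0$ extends this to all $t\le T$. ∎

### A.5 Proof of Theorem 3.2

Suppose that $C^1$ functions $\gamma$, $P_0$ and $P_1$ satisfy
$$\gamma(v_z(t))=P_0(t)+P_1(t)\,v_z(t)\tag{A.9}$$
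for every $z$ and every $t$ in the range of $h_z$. In Example 2, take
$$\theta_\varepsilon(t,v)=\frac{e^{-t}}{2}\cdot\frac{v+\varepsilon\gamma(v)-\varepsilon P_0(t)}{1+\varepsilon P_1(t)}.$$
By (A.9), $\theta_\varepsilon=\theta_0$ on every curve $t=h_z(v)$. All these structures therefore generate the same data.

For small $\varepsilon$ we have $|\theta_\varepsilon|<1$ and $\partial_v\theta_\varepsilon>0$. Also $\partial_t\theta_\varepsilon=p-\kappa\theta_\varepsilon$, where $p=O(\varepsilon)$ and $\kappa=1+O(\varepsilon)$ depend only on $t$. So Assumptions R and B and Condition LS hold.

Finally, $E(Y_t)=\frac12-\frac16\int\theta_\varepsilon\,dv$. For $\varepsilon\neq0$, this differs from its value at $\varepsilon=0$ exactly when
$$\Gamma(t)\equiv\int_0^1\gamma(v)\,dv-P_0(t)-\tfrac12P_1(t)\ne0.$$
It remains to solve (A.9) in each case.

(i) Extend $v_1$ and $v_2$ smoothly to $[0,\bar T]$. Take $\gamma(v)=v^2$, $P_0=-v_1v_2$ and $P_1=v_1+v_2$. Then $\Gamma(0)=1/3$, so $\Gamma\neq0$ near zero.

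(ii) Consider the entire function
$$k\mapsto(c_3-c_2)-c_3e^{-kc_2}+c_2e^{-kc_3}.$$
It has order one and is not a polynomial times a single exponential. By Hadamard's factorization theorem it has infinitely many zeros, so we may choose a complex zero $k\neq0$. Then $e^{-kc_z}=1+\beta c_z$ for some $\beta\in\mathbb C$ and all $z$.

Since $v_z(t)=t-c_z$, equation (A.9) is solved by
$$\gamma(v)=e^{kv},\qquad P_0=e^{kt}(1+\beta t),\qquad P_1=-\beta e^{kt}.$$
The corresponding $\Gamma$ is analytic and nonconstant. Taking real or imaginary parts gives the required real solution.

(iii) Let $q>1$, $(x_1,x_2,x_3)=(q^3,q,1)$ and $h_z(v)=v/x_z$. Put
$$k=\frac{\log(1+q)+i\pi}{\log q},\qquad\zeta=q^k=-(1+q).$$
Since $\zeta^2+\zeta=q^2+q$, we have $(\zeta^3-1)/(q^3-1)=(\zeta-1)/(q-1)$. Hence $x_z^k=\alpha+\beta x_z$ for some $\alpha,\beta\in\mathbb C$ and all $z$. Equation (A.9) is then solved by
$$\gamma(v)=\operatorname{Re}v^k,\qquad P_0=\operatorname{Re}(\alpha t^k),\qquad P_1=\operatorname{Re}(\beta t^{k-1}).$$
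For $q$ close to one, $\operatorname{Re}k>m+1$, so these functions are $C^m$. Moreover $\Gamma(0)=\operatorname{Re}\{1/(k+1)\}>0$, so $\Gamma\ne0$ near zero. ∎
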